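# What Federated Principal Component Analysis Discloses about Individual-Level Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated principal component analysis (PCA) keeps individual records at their sites and transmits covariance summaries instead. In the fast distributed PCA method FADI, the recommended sketches determine the sample covariance matrix of each site. In this paper, we determine what this matrix discloses. We allow the $n$ independent records to follow an arbitrary distribution on $d$ discrete variables, subject only to a small rate of independent recording errors. We show that for $n=O(d\log d)$ the information released is
$$\min_V\Big\{nH(\mathbf P_VX_1)+\tfrac14\big(d^2-(\dim V)^2\big)\log d\Big\}+o(d^2\log d),$$
where the minimum is over the linear subspaces of $\mathbb R^d$ and $H(\mathbf P_VX_1)$ is the entropy of the projection of one record. Away from transition points, and up to $o(d)$ nats per person, the covariance matrix discloses the projection of each record on the minimizing subspace, and nothing else. The result covers arbitrary allele frequencies, population structure and linkage disequilibrium. It extends to noisy releases and gives a matching lower bound for every protocol that transmits the covariance matrix to the same accuracy. The proof connects covariance matrices to the entropy growth of sums, using the polynomial Freiman–Ruzsa theorem and the reverse Minkowski theorem.

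**Keyword:** Entropy; Federated learning; Genomic privacy; PCA; Phase transition; Random matrices; Random sketches.

# 1 Introduction

Principal components of genotype data are routinely used to correct for ancestry in association studies (Price et al., 2006). Because biobanks cannot exchange individual records, federated methods have been developed to compute these components from summaries. Fan et al. (2019) aggregated local eigenvectors. Shen et al. (2023) proposed FADI, in which each site multiplies its sample covariance matrix by $L$ Gaussian test matrices of dimension $p$. They showed that FADI attains the error rate of the full sample PCA when $Lp$ is of the order of the number of variables $d$, however the sample is split.

The reason for sending summaries is that they should protect the individuals. For Gaussian data, the covariance matrix determines the data only up to a rotation of the samples. Genotypes are discrete and have no such symmetry. It is hence necessary to ask how much a covariance matrix discloses about discrete records, and which features of a record are exposed.

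The existing privacy literature shows that summaries can be dangerous. Homer et al. (2008) detected membership in a study from allele frequencies, and Wang et al. (2009) developed attacks based on correlations between Single Nucleotide Polymorphisms (SNPs). Zhou et al. (2011) assessed the risk of reconstruction by comparing the number of datasets with the number of summaries. Such counts give necessary conditions for reconstruction, but not sufficient ones. Dinur and Nissim (2003) and Kasiviswanathan et al. (2010) reconstructed one sensitive attribute when the others are known. This is a linear problem, as is decoding from pooled data (Erdős and Rényi, 1963; El Alaoui et al., 2019).

The existing work on matrix factorization treats the quadratic problem under special distributions. Specifically, the theorem of Odlyzko (1988) identifies random sign vectors from their span when there are somewhat fewer than $d$ of them. Kueng and Tropp (2021) and Chen et al. (2022) gave efficient algorithms for a small number of binary records and for sparse records, respectively. For i.i.d. entries observed with noise, Barbier et al. (2024) conjectured the location of a transition from denoising to factorization. None of these results applies to dependent variables with $n\gg d$, which is the setting of a large biobank.

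In view of these limitations, we develop in this paper a characterization of disclosure that requires no model for the dependence among the variables. We show that disclosure is always *linear*. There is a subspace, determined by the population and the sample size, on which the records are disclosed and beyond which they are protected. For independent SNPs given ancestry, it is spanned by the SNPs of lowest entropy. Under linkage disequilibrium (LD), it need not be spanned by SNPs at all. For every population, it is the whole space when $n$ is below $d\log d/(4\log 3)$.

The rest of the paper is organized as follows. Section 2 gives the setting and the intuition. Section 3 presents the theoretical results. Section 4 applies them to genetic models, followed by discussions. All proofs are in the Supplementary Materials.

# 2 Information Disclosure in Federated PCA

## 2.1 The Problem Setting

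Suppose a site holds $n$ i.i.d. records $X_1,\ldots,X_n\in\{0,1,\ldots,q\}^d$ with law $P$, where $q\ge1$ is fixed. For genotypes, $q=2$. Let $\mathbf X$ be the $n\times d$ data matrix and $\mathbf G=\mathbf X^\top\mathbf X$. Centering and scaling can be undone once the allele counts of the site are shared, so we work with $\mathbf G$.

Up to known terms, the FADI messages of the site are $\mathbf G\mathbf\Omega$, where $\mathbf\Omega$ is a known $d\times Lp$ Gaussian matrix. When $Lp\ge d$, as in the simulations of Shen et al. (2023), $\mathbf\Omega$ has full row rank and the messages are equivalent to $\mathbf G$.

The site may also add noise before sketching. Fix a precision parameter $\beta\in(0,1]$, let $s_\beta=d^{(1-\beta)/2}$, and define the release
$$\mathbf G_\beta=\mathbf G+s_\beta\mathbf W\quad(\beta<1),\qquad \mathbf G_1=\mathbf G,$$
where $\mathbf W$ is a standard Gaussian symmetric matrix with respect to the Frobenius inner product. For $n\ge d$, the noise is at most $d^{-\beta/2}$ times the scale $\sqrt n$ of the sampling fluctuations of $\mathbf G$.

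We measure the entropy $H$ and the mutual information $I$ in nats. For a subspace $V\subseteq\mathbb R^d$, denote by $d_V$ its dimension and by $\mathbf P_V$ its projection matrix, and let $\mathbf X_V=\mathbf X\mathbf P_V$. Define
$$\phi(V)=H(\mathbf P_VX_1),\qquad \gamma(V)=\frac\beta4(d^2-d_V^2)\log d,\qquad \Phi(n)=\min_V\{n\phi(V)+\gamma(V)\}.$$
The minimum exists because $\phi$ takes finitely many values. We call a sequence of subspaces *optimal for $n$* if it attains $\Phi(n)$ up to $o(d^2\log d)$.

## 2.2 The Disclosed Subspace: Overview and Intuition

Each subspace $V$ gives a way of describing $\mathbf G$. We first write down $\mathbf X_V$, at a cost of $n\phi(V)$, which determines $\mathbf P_V\mathbf G\mathbf P_V$. About $(d^2-d_V^2)/2$ coordinates of $\mathbf G$ remain, and each costs about $(\beta/2)\log d$. Hence $\Phi(n)$ is an upper bound on the information released. Our main result is that no other structure in $P$, linear or nonlinear, permits a substantially shorter description.

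To prove this, we reveal the digits of $\mathbf G$ in layers, from coarse to fine. Changing about $t$ random entries in column $j$ of $\mathbf X$ adds a signed sum of about $t$ records to column $j$ of $\mathbf G$. This change acts on the digits just below $\sqrt t$. If that layer is predictable, then sums of records have slowly growing entropy under the posterior. We show that slow growth forces the records to be known on a subspace, whose dimension accounts exactly for the missing entropy. Thus the information missing from a layer of digits reappears as information about individuals. Accumulating both along a path in the sample size and the precision gives $\Phi(n)$.

Table 1 compares our setting with the previous ones.

| Work | Records | Sample size | Conclusion |
|---|---|---|---|
| Odlyzko (1988) | i.i.d. signs | $n<d$ | Exact identification |
| Kueng and Tropp (2021) | Generic binary | $n\lesssim\sqrt d$ | Efficient recovery |
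| Chen et al. (2022) | Sparse random | $n\lesssim d$ | Efficient recovery |
| Barbier et al. (2024) | i.i.d. entries | $n\asymp d$ | Conjectured phase diagram |
| This paper | Any law with small errors | $n\lesssim d\log d$ | Amount and content of disclosure, to leading order |

Table 1: Results on recovering discrete records from second moments.

# 3 Theoretical Results on Information Disclosure

We make a single assumption on $P$, which may change with $d$.

**Assumption 3.1.** *A record can be generated from some random vector in $\{0,\ldots,q\}^d$ by replacing each coordinate, independently with probability $\alpha$, by a fair bit in $\{0,1\}$, where $\alpha=d^{-o(1)}$.*

Assumption 3.1 holds for any population observed with a small rate of uniform genotyping errors. It cannot be dropped. If each record is supported on one of two halves of the variables, then half of $\mathbf G$ vanishes, which $\Phi$ does not reflect.

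The following theorem gives the total information in the release. Its proof is in Supplementary Materials A.

**Theorem 3.2.** *Under Assumption 3.1, if $n=O(d\log d)$ as $d\to\infty$, then*
$$I(\mathbf X;\mathbf G_\beta)=\min_V\Big\{nH(\mathbf P_VX_1)+\frac\beta4(d^2-d_V^2)\log d\Big\}+o(d^2\log d).\tag{1}$$

**Remark 3.1.** The error term is uniform over the laws $P$ with a given $\alpha$. No independence, mixing or spectral condition is imposed on the variables. The left side of (1) concerns a quadratic function of the whole dataset, whereas the right side involves only linear functions of a single record.

The next theorem identifies what is disclosed about a given individual.

**Theorem 3.3.** *Let Assumption 3.1 hold, $n\asymp d\log d$, and fix $\varepsilon\in(0,1)$. Let $V^-$ be optimal for $\lceil(1+\varepsilon)n\rceil$ and $V^+$ be optimal for $\lfloor(1-\varepsilon)n\rfloor$. Then*
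$$H(\mathbf P_{V^-}X_1\mid\mathbf G_\beta)=o(d)\qquad\text{and}\qquad I(X_1;\mathbf G_\beta\mid\mathbf P_{V^+}X_1)=o(d).\tag{2}$$
*The first conclusion persists for smaller sample sizes and the second for larger ones. If $V^-$ and $V^+$ are exact minimizers, then $V^-\subseteq V^+$.*

**Remark 3.2.** The first conclusion means that the release narrows $\mathbf P_{V^-}X_1$ down to $e^{o(d)}$ candidates, with probability tending to one. The second means that someone who already knows $\mathbf P_{V^+}X_1$ learns only $o(d)$ further nats. As a site grows, the disclosed subspace shrinks along a nested sequence.

The disclosure is not a defect of Gaussian noise or of sketching.

**Corollary 3.4.** *Under the conditions of Theorem 3.2, let $\mathcal M$ be any message from which one can compute $\widehat{\mathbf G}$ with $\mathbb E\|\widehat{\mathbf G}-\mathbf G\|_{\mathrm F}^2=O(d^2s_\beta^2)$. Then, for every $V$ that is optimal for $n$,*
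$$I(\mathbf X;\mathcal M)\ge\Phi(n)-o(d^2\log d)\qquad\text{and}\qquad H(\mathbf X_V\mid\mathcal M)=o(d^2\log d).$$

Thus, to leading order, FADI applied to $\mathbf G_\beta$ releases the least information among all protocols of this accuracy. The proofs of Theorem 3.3 and Corollary 3.4 are deferred to Supplementary Materials B.

# 4 Application to Genetic Models

In this section, we evaluate the formula in standard models. In the admixture model (Pritchard et al., 2000), an individual has ancestry proportions $Q$ over a fixed number $K$ of populations. Given $Q$, the genotypes are independent $\mathrm{Binomial}(2,Q^\top f_j)$ variables, where $f_j\in[f_0,1-f_0]^K$ for a fixed $f_0>0$. The covariance matrix is then low-rank plus diagonal, as in the heterogeneous spiked model of Shen et al. (2023).

**Corollary 4.1.** *Fix $\varepsilon\in(0,1)$.*

*(a) For every $P$ satisfying Assumption 3.1, $H(X_1\mid\mathbf G_\beta)=o(d)$ whenever*
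$$n\le(1-\varepsilon)\frac{\beta d\log d}{4\log(q+1)}.$$

*(b) The admixture model satisfies Assumption 3.1. Order the SNPs so that $h_j=H(X_{1j}\mid Q)$ is nondecreasing. For $n=O(d\log d)$, the span of the first $v$ coordinates is optimal, where $v$ minimizes*
$$n\sum_{j\le v}h_j-\frac\beta4v^2\log d.$$

*(c) Let $X_1$ consist of $d$ consecutive terms of a fixed stationary process with entropy rate $h>0$, satisfying Assumption 3.1, and let $n_*=\beta d\log d/(4h)$. Then $H(X_1\mid\mathbf G_\beta)=o(d)$ if $n\le(1-\varepsilon)n_*$, and $I(X_1;\mathbf G_\beta)=o(d)$ if $n\ge(1+\varepsilon)n_*$.*

The proof is given in Supplementary Materials C. Two examples show behavior that a count of datasets and summaries would miss.

First, suppose in (b) that half of the SNPs have entropy $h$ and half have entropy $h'>3h$. For
$$\frac{3\beta d\log d}{8h'}<n<\frac{\beta d\log d}{8h},$$
the minimizer is $v=d/2$. In the interior of this range, the rarer variants are disclosed while the common variants are protected.

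Second, suppose binary SNPs come in independent pairs $(x,x')$, where $x$ is fair and $x'$ is $x$ flipped with a small probability $\theta$. Let $\kappa=\beta d\log d/(4n)$. A coordinate subspace has $\phi(V)\ge d_V(\log2)/2$, so none improves on $V=\{0\}$ when $\kappa<(\log2)/2$. The span of the contrasts $x-x'$ does improve on it once $\kappa>2H(x-x')$, and $H(x-x')\to0$ as $\theta\to0$. Hence general subspaces are needed in (1).

For orientation, consider the UK Biobank sizes quoted by Shen et al. (2023), $n=500{,}000$ and $d=160{,}000$, for which $d\log d/(4n)\approx0.96$. With $\beta=1$, the minimizer in (b) is $v=d$ whenever the average of the $h_j$ is at most $0.95$. The largest possible value of $h_j$ is about $1.04$. This is only a leading-order calculation, but it shows that the transition occurs at the scale of existing biobanks.

# 5 Discussions

In this paper, we characterize the disclosure of individual-level data by the covariance summaries used in federated PCA. For any population observed with small errors, the information released is given by a minimization over subspaces, and the minimizer is what is disclosed. The formula depends on the sample size and the precision through $n/\beta$. A site can thus shrink the disclosed subspace by adding noise that is polynomially smaller than its sampling error, or by summing its summary securely with those of sites from the same population.

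Our results have several limitations. They are information-theoretic: the observer knows $P$ and has unlimited computation. They hold up to $o(d)$ nats per person, so they neither give exact reconstruction nor rule out membership inference. The error terms in our proof decay too slowly to give finite sample guarantees. It is of future research interest to find when efficient reconstruction is possible, and to extend the formula to related individuals and to higher moments.

# References

Barbier, J., Camilli, F., Ko, J., and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. *arXiv:2411.01974*.

Chen, S., Song, Z., Tao, R., and Zhang, R. (2022). Symmetric sparse Boolean matrix factorization and applications. In *ITCS*. arXiv:2102.01570.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. In *PODS*.

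El Alaoui, A., Ramdas, A., Krzakala, F., Zdeborová, L., and Jordan, M. I. (2019). Decoding from pooled data: sharp information-theoretic bounds. *SIAM Journal on Mathematics of Data Science*, 1.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51.

Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8.

Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *The Annals of Statistics*, 47.

Gowers, W. T., Green, B., Manners, F., and Tao, T. (2025). On a conjecture of Marton. *Annals of Mathematics*, 201.

Green, B., Manners, F., and Tao, T. (2025). Sumsets and entropy revisited. *Random Structures & Algorithms*, 66.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180.

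Homer, N., Szelinger, S., Redman, M., et al. (2008). Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4.

Impagliazzo, R., Levin, L. A., and Luby, M. (1989). Pseudo-random generation from one-way functions. In *STOC*.

Kasiviswanathan, S. P., Rudelson, M., Smith, A., and Ullman, J. (2010). The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*.

Kueng, R. and Tropp, J. A. (2021). Binary component decomposition part I: the positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47.

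Price, A. L., Patterson, N. J., Plenge, R. M., et al. (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nature Genetics*, 38.

Pritchard, J. K., Stephens, M., and Donnelly, P. (2000). Inference of population structure using multilocus genotype data. *Genetics*, 155.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. *Annals of Mathematics*, 199.

Shen, S., Lu, J., and Lin, X. (2023). Fast distributed principal component analysis of large-scale federated data. Manuscript; extended version at *arXiv:2306.06857*.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26.

Wang, R., Li, Y. F., Wang, X., Tang, H., and Zhou, X. (2009). Learning your identity and disease from research papers: information leaks in genome wide association study. In *CCS*.

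Zhelezov, D. and Pálvölgyi, D. (2021). Query complexity and the polynomial Freiman–Ruzsa conjecture. *Advances in Mathematics*, 392.

Zhou, X., Peng, B., Li, Y. F., Chen, Y., Tang, H., and Wang, X. (2011). To release or not to release: evaluating information leaks in aggregate human-genome data. In *ESORICS*.

---

*Supplementary Materials to*

# What Federated Principal Component Analysis Discloses about Individual-Level Data

Section A proves Theorem 3.2 from two lemmas. Sections B and C prove its consequences. Section D proves the technical lemmas.

We first introduce some notation. Throughout, $d$ is large, $\eta\in(0,\beta/4)$ is fixed, and
$$\ell=\log d,\qquad b=\lceil\ell^{1/100}\rceil,\qquad M=2^{b^8},\qquad\delta=b^{10}.$$
In particular, $M$ and $e^\delta$ are $d^{o(1)}$, and $\delta\ll\ell/b^3$. Constants $C$ may depend on $q,\beta,\eta$ and the constants in relations such as $N\asymp d\ell$, but not on $P$. Random subspaces take finitely many values.

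Write $[\mathbf B]_s=\lfloor\mathbf B/s\rfloor$ entrywise. We use the following facts about $d\times d$ matrices without further comment.

- $[\mathbf B+\mathbf B']_s$ and $[\mathbf B]_s+[\mathbf B']_s$ differ by $0$ or $1$ in each entry.
- $H([\mathbf B]_s\mid[\mathbf B]_{s'})\le d^2\log(2+s'/s)$.
- If $\mathbb E\|\mathbf B-\widehat{\mathbf B}(Z)\|_{\mathrm F}^2\le Cd^2s^2e^{2x}$ with $x\ge0$, then $H([\mathbf B]_s\mid Z)\le d^2(x+C')$. This is the maximum entropy bound for integer variables.

For any subspaces $V,V'$, with $m=d_V-d_{V\cap V'}=d_{V+V'}-d_{V'}$, we also have
$$H(\mathbf X_V)+H(\mathbf X_{V'})\ge H(\mathbf X_{V+V'})+H(\mathbf X_{V\cap V'}),\tag{S.1}$$
$$d_{V+V'}^2-d_{V'}^2\ \ge\ d_V^2-d_{V\cap V'}^2\ \ge\ m^2.\tag{S.2}$$
Here (S.1) holds because $\mathbf X_{V\cap V'}$ is a function of each of $\mathbf X_V$ and $\mathbf X_{V'}$, and $\mathbf X_{V+V'}$ is a function of the pair.

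# A Proof of Theorem 3.2

The first lemma says that a layer of digits has full entropy, except for a part explained by a disclosed subspace. Such scale-by-scale accounting is in the spirit of Hochman (2014).

**Lemma A.1.** *Let $\mathbf X$ have $N\asymp d\ell$ i.i.d. rows satisfying Assumption 3.1. Let $t\in[d^\eta,d^{1-\eta}]$, $s'=\sqrt t$ and $s=s'e^{-\delta}$. There is a random subspace $V$ such that*
$$H(V,\mathbf X_V\mid[\mathbf G]_{s'})\le\frac{CNd}{b^2},\qquad H([\mathbf G]_s)-H([\mathbf G]_{s'})\ge\frac\delta2\mathbb E(d^2-d_V^2)-\frac{C\delta d^2}b.$$

The second lemma says that a subspace chosen after seeing the data does no better than a fixed one.

**Lemma A.2.** *Let $\mathbf R$ have $U\asymp d\ell/b$ i.i.d. rows with law $P$, where $b^2$ divides $U$, and let $\lambda\asymp U/d$. Uniformly over random subspaces $V$ jointly distributed with $\mathbf R$,*
$$I(\mathbf R;V,\mathbf R_V)-\lambda\mathbb Ed_V^2\ge\min_{V_0}\{U\phi(V_0)-\lambda d_{V_0}^2\}-o(Ud).$$

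Both proofs are deferred to Section D.

## A.1 The Upper Bound

Fix $V$. Split $\mathbf G+s_\beta\mathbf W$ into its block on $V\times V$ and the orthogonal remainder, which has dimension $D\le(d^2-d_V^2)/2+d$. The block is a function of $\mathbf X_V$ plus noise that is independent of everything else. Since $\mathbb E\|\mathbf G-\mathbb E\mathbf G\|_{\mathrm F}^2\le Cnd^2$, the Gaussian channel bound gives
$$I(\mathbf X;\mathbf G+s_\beta\mathbf W\mid\mathbf X_V)\le\frac D2\log\Big(1+\frac{Cnd^2}{Ds_\beta^2}\Big).$$
For $\beta=1$, removing the noise adds at most $H(\mathbf G\mid\mathbf G+\mathbf W)\le Cd^2$. Hence in all cases
$$I(\mathbf X;\mathbf G_\beta\mid\mathbf X_V)\le\gamma(V)+Cd^2\log\ell.\tag{S.3}$$
Adding $H(\mathbf X_V)=n\phi(V)$ and minimizing over $V$ proves the upper bound.

## A.2 The Lower Bound

Since $\Phi(n)\le Cnd$, we may assume $n\asymp d\ell$. Set
$$s_a=d^{(1-\eta)/2}e^{-a\delta},\quad a_*=\Big\lfloor\frac{(\beta-2\eta)\ell}{2\delta}\Big\rfloor,\quad U=b^2\Big\lfloor\frac n{b^3}\Big\rfloor,\quad\varrho=\frac{(1-2\eta)n}{Ua_*}=o(1).$$
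Let $J(N,a)=H([\mathbf G]_{s_a})$ for a sample of size $N$.

For $\eta n\le N\le n$ and $1\le a\le a_*$, apply Lemma A.1 with $t=s_{a-1}^2$. Let $\mathbf R$ consist of the last $U$ rows. Then
$$J(N,a)-J(N,a-1)\ge\frac\delta2\mathbb E(d^2-d_V^2)-\frac{C\delta d^2}b.$$
Given $\mathbf R$, the rounded Gram matrices of $N$ and $N-U$ rows determine each other up to one bit per entry. Therefore,
$$J(N,a-1)-J(N-U,a-1)\ge I(\mathbf R;[\mathbf G]_{s_{a-1}})-d^2\ge I(\mathbf R;V,\mathbf R_V)-\frac{Cnd}{b^2}.$$
Add $\varrho$ times the second inequality to the first, and apply Lemma A.2 with $\lambda=\delta/(2\varrho)\asymp U/d$. We obtain
$$J(N,a)\ge(1-\varrho)J(N,a-1)+\varrho J(N-U,a-1)+\Phi'/a_*,\tag{S.4}$$
where
$$\Phi'=\min_{V_0}\Big\{(1-2\eta)n\phi(V_0)+\frac{a_*\delta}2(d^2-d_{V_0}^2)\Big\}-o(d^2\ell).$$
For large $d$, we have $\Phi'\ge\Phi(n)-C'\eta d^2\ell$, where $C'$ does not depend on $\eta$.

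Now start a random walk at $(n,a_*)$. At each step, decrease $a$ by one, and with probability $\varrho$ decrease $N$ by $U$. Stop if $N<\eta n$. Without stopping, the total decrease of $N$ has mean $(1-2\eta)n$ and variance at most $Un\le n^2/b$. By Chebyshev's inequality, the walk completes all $a_*$ steps with probability $1-o(1)$. Iterating (S.4) and using $J\ge0$ gives $J(n,a_*)\ge\Phi'-o(d^2\ell)$.

Finally, $s_{a_*}\ge d^{(1-\beta)/2}$ implies $H([\mathbf G]_{s_{a_*}}\mid\mathbf G_\beta)\le Cd^2$. Hence $I(\mathbf X;\mathbf G_\beta)\ge J(n,a_*)-Cd^2$. Since $\eta$ is arbitrary, the theorem follows. □

# B Proof of Theorem 3.3 and Corollary 3.4

Let $\mathbf X^N$ denote the first $N$ rows, and let $\mathbf G_\beta^N$ be their release, using the same noise for all $N$. If $V$ is optimal for $N$, then Theorem 3.2 and (S.3) give
$$I(\mathbf X_V^N;\mathbf G^N_\beta)=I(\mathbf X^N;\mathbf G^N_\beta)-I(\mathbf X^N;\mathbf G^N_\beta\mid\mathbf X^N_V)\ge N\phi(V)-o(d^2\ell).$$
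That is,
$$H(\mathbf X_V^N\mid\mathbf G_\beta^N)=o(d^2\ell).\tag{S.5}$$

Increasing the sample size adds an independent matrix to the release. Hence $e_k=H(\mathbf P_{V^-}X_1\mid\mathbf G_\beta^k)$ is nondecreasing in $k$, and $I(X_1;\mathbf G_\beta^k\mid\mathbf P_{V^+}X_1)$ is nonincreasing. This proves the persistence statements.

Take $N=\lceil(1+\varepsilon)n\rceil$. By the chain rule and exchangeability,
$$H(\mathbf X^N_{V^-}\mid\mathbf G_\beta^N)\ge\sum_{k\le N}H(\mathbf P_{V^-}X_k\mid\mathbf G_\beta^N,X_{k+1},\ldots,X_N)=\sum_{k\le N}e_k\ge\varepsilon ne_n.$$
Together with (S.5), this gives $e_n=o(d)$.

Next take $N=\lfloor(1-\varepsilon)n\rfloor$ and $V=V^+$, and let $\mathbf R$ be the last $n-N$ rows of $\mathbf X$. By the independence of the rows and the chain rule,
$$\begin{aligned}(n-N)I(X_1;\mathbf G_\beta\mid\mathbf P_VX_1)&\le I(\mathbf R;\mathbf G_\beta\mid\mathbf X_V)\\&=I(\mathbf X;\mathbf G_\beta\mid\mathbf X_V)-I(\mathbf X^N;\mathbf G_\beta^N\mid\mathbf X_V^N).\end{aligned}$$
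The first term is at most $\gamma(V)+o(d^2\ell)$ by (S.3). The second is at least $I(\mathbf X^N;\mathbf G_\beta^N)-N\phi(V)=\gamma(V)-o(d^2\ell)$. This proves (2).

For nestedness, write the two objectives as $\phi(V)-\kappa^\pm d_V^2$, where $\kappa^+>\kappa^-$. Compare $V^-$ with $V^-\cap V^+$, and $V^+$ with $V^-+V^+$, as in Topkis (1978). Then (S.1) and (S.2) give $(\kappa^+-\kappa^-)(d_{V^-}-d_{V^-\cap V^+})^2\le0$. Thus $V^-\subseteq V^+$.

For Corollary 3.4, note that $H([\mathbf G]_{s_\beta}\mid\mathcal M)\le Cd^2$ and $I(\mathbf X;\mathbf G_\beta\mid[\mathbf G]_{s_\beta})\le Cd^2$. Hence every function $f$ satisfies $H(f(\mathbf X)\mid\mathcal M)\le H(f(\mathbf X)\mid\mathbf G_\beta)+Cd^2$. Apply this to $\mathbf X$ and $\mathbf X_V$, and use Theorem 3.2 and (S.5). □

# C Proof of Corollary 4.1

(a) A vector is determined by its projection on $V$ together with $d-d_V$ suitable coordinates. Thus
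$$n\{\phi(\mathbb R^d)-\phi(V)\}\le n(d-d_V)\log(q+1),$$
which is at most $\gamma(V)$ when $n\le\beta d\ell/\{4\log(q+1)\}$. So $\mathbb R^d$ is optimal in this range, and Theorem 3.3 applies.

For (b) and (c), choose a basis of $V$ whose last nonzero coordinates are distinct, and let $\mathcal J$ be the set of these $d_V$ coordinates. For any variable $Z$, the chain rule gives
$$\phi(V)\ge\sum_{j\in\mathcal J}H(X_{1j}\mid X_{11},\ldots,X_{1,j-1},Z).\tag{S.6}$$

(b) Given $Q$, each genotype takes each of the values $0$ and $1$ with probability at least $f_0^2$. So Assumption 3.1 holds with $\alpha=f_0^2$. With $Z=Q$, (S.6) gives $\phi(V)\ge\sum_{j\le d_V}h_j$. The span of the first $d_V$ coordinates attains this bound up to $I(Q;X_1)$. Rounding $Q$ to precision $1/d$ changes the conditional law of $X_1$ by $O(1)$ in relative entropy, so $I(Q;X_1)=O(K\ell)=o(d)$.

(c) By (S.6), $\phi(V)\ge hd_V$, and $\phi(\mathbb R^d)=hd+o(d)$. The function $nhv-\beta v^2\ell/4$ is concave in $v$. Hence $\mathbb R^d$ is optimal below $n_*$ and $\{0\}$ is optimal above it. Theorem 3.3 completes the proof. □

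# D Proof of Technical Lemmas

## D.1 Results from the Literature

For random variables $A,B$ in an abelian group, the Ruzsa distance is $\mathrm d[A;B]=H(A'-B')-H(A)/2-H(B)/2\ge0$, where $A',B'$ are independent copies. We use four published results.

**(R1)** (Gowers et al., 2025, Theorem 1.8.) For $\mathbb F_2^d$-valued $A,B$, there is a subgroup $K$ with $\mathrm d[A;U_K]+\mathrm d[B;U_K]\le11\,\mathrm d[A;B]$, where $U_K$ is uniform on $K$.

We have $\mathrm d[A;U_K]=H(A\bmod K)+\{\log|K|-H(A)\}/2$ and $H(A)\le H(A\bmod K)+\log|K|$. So (R1) implies that both $H(A\bmod K)$ and $\log|K|-H(A)$ are at most $22\,\mathrm d[A;B]$.

**(R2)** (Gowers et al., 2025, Lemma A.2.) For jointly distributed $A,B$ and $S=A+B$,
$$\sum_x\mathbb P(S=x)\,\mathrm d[(A\mid S=x);(B\mid S=x)]\le3I(A;B)+2H(S)-H(A)-H(B).$$

**(R3)** (Regev and Stephens-Davidowitz, 2024, Theorem 1.2.) If every sublattice of a lattice $\Lambda\subset\mathbb R^d$ has determinant at least one, then $\sum_{y\in\Lambda}\exp\{-100\pi(\log d+2)^2\|y\|^2\}\le3/2$.

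**(R4)** (Erdős, 1945.) If a vector $u$ has at least $k$ nonzero entries and $\epsilon$ has i.i.d. fair signs, then $\mathbb P(\epsilon^\top u=x)\le k^{-1/2}$ for every $x$.

We use (R3) in the following form.

**Lemma D.1.** *For a full-rank lattice $\Lambda$ in a $d$-dimensional Euclidean space, there is a subspace $W$ spanned by lattice vectors such that $\det(\Lambda\cap W)\le\ell^{2d}$ and the following holds. If a random vector $x$ lies in one coset of $\Lambda$ and its support has diameter $O(\sqrt d)$, then $H(x\bmod W)\le Cd/\ell^2$.*

*Proof.* Let $\Lambda^*$ minimize $\det(\Lambda^*)/\ell^{2\,\mathrm{rank}(\Lambda^*)}$ over all sublattices, where the zero lattice has value one. Let $W$ be its span, so that $\Lambda^*=\Lambda\cap W$. By minimality, every rank $r$ sublattice of the projection of $\Lambda$ on $W^\perp$ has determinant at least $\ell^{2r}$. Apply (R3) to this projection divided by $\ell^2$. Gibbs' inequality then gives $H(u\bmod W)\le C\mathbb E\|u\|^2/\ell^2+1$ for every random $u\in\Lambda$. Take $u=x-x'$ for an independent copy $x'$, and use $H(x\bmod W)\le H(u\bmod W)$. □

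## D.2 Entropy Growth Determines a Subspace

The following lemma is the core of the argument. The constant $2$ in part (b) is sharp, and it is what produces the exact formula (1). Part (a) is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The idea of studying integer sums through their reductions modulo $2$ comes from Zhelezov and Pálvölgyi (2021) and Green et al. (2025).

**Lemma D.2.** *Let $N\asymp d\ell$. Suppose that, given $Z$, the law of $\rho_1,\ldots,\rho_N\in\{-q,\ldots,q\}^d$ is invariant under permutations and individual sign changes. There are $n_0\le n_1\le2N/b^3$ such that the following hold with $\mathcal F_0=(Z,\rho_1,\ldots,\rho_{n_0})$ and $\mathcal F=(Z,\rho_1,\ldots,\rho_{n_1})$.*

*(a) For disjoint sets $S,S'$ of indices above $n_0$, with $|S|\le2M$ and $|S'|\le d^{1-\eta}$,*
$$I(\rho_S;\rho_{S'}\mid\mathcal F_0)\le\iota:=d^{1-\eta/2}.$$

*(b) There is a subspace $W$, determined by $\mathcal F$, such that*
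$$H(\rho_N\bmod W\mid\mathcal F)\le\frac{Cd}{b^3},\qquad\mathbb Ed_W\le\frac{2H(w_M\mid\mathcal F_0)}{\log M}+\frac{Cd}b.$$
*Here $w_r$ denotes a sum of $r$ of the vectors that have not been conditioned on.*

*Proof.* (a) The sequence $h_r=H(\rho_{r+1}\mid Z,\rho_1,\ldots,\rho_r)$ is nonincreasing and lies in $[0,Cd]$. Let $t_*=\lceil2d^{1-\eta}\rceil$. By the pigeonhole principle, some $n_0\le N/b^3$ has $h_{n_0}-h_{n_0+t_*}\le Cb^3d^{1-\eta}$. By the chain rule, the mutual information is at most $|S|(h_{n_0}-h_{n_0+t_*})\le\iota$.

(b) Put $k=b^2$, $T=b^6$ and $\kappa=2d/b^5$, so that $M=2^{kT}$ and $\iota=o(\kappa)$. Let $f(j)=H(w_{2^j}\mid\mathcal F_0)$.

We construct lattices $\mathbb Z^d=\Lambda_0\supseteq\cdots\supseteq\Lambda_k$ with $\Lambda_{i+1}\supseteq2\Lambda_i$. Each $\Lambda_i$ is determined by $\mathcal F_i$, which consists of $\mathcal F_0$ and at most $iM$ further vectors. We maintain
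$$H(w_{2^j}\bmod\Lambda_i\mid\mathcal F_i)\le70i\kappa\qquad\text{for }j\le(k-i)T.\tag{S.7}$$
Suppose $\Lambda_i$ has been constructed. Until the last step, all entropies other than $f$ are conditional on $\mathcal F_i$. By (a), two disjoint sets of at most $2M$ remaining vectors have mutual information at most $\iota$. Also, the extra conditioning lowers the entropy of $w_{2^j}$ from $f(j)$ by at most $\iota$.

*Step 1: choice of a scale.* Consider the window $(k-i-1)T\le j<(k-i)T$, and let $D_i$ be the total increase of $f$ across it. The function $g(j)=H(w_{2^j}\bmod2\Lambda_i)$ is at most $70k\kappa+d\log2\le d$ for $j\le(k-i)T$. All increments of $f$ and $g$ are at least $-\iota$. So at most $b^5$ increments of $g$ in the window exceed $\kappa$, and some $j$ in the window satisfies
$$g(j+1)-g(j)\le\kappa,\qquad f(j+1)-f(j)\le\frac{D_i+T\iota}{T-b^5}.\tag{S.8}$$
Let $y_1,y_2,y_3$ be the sums of the next three sets of $2^j$ vectors. Write $A_r=y_r\bmod2\Lambda_i$, $\bar A_r=y_r\bmod\Lambda_i$ and $h=H(A_1\mid\bar A_1)$.

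*Step 2: growth controls the entropy modulo 2.* By sign symmetry,
$$I(y_1+y_2;y_1-y_2)=2H(y_1+y_2)-H(y_1,y_2)\le2\{f(j+1)-f(j)\}+3\iota.$$
Since $y_1+y_2=(y_1-y_2)+2y_2$, the pair $(y_1-y_2,\bar A_2)$ determines $A_1+A_2$. So the same mutual information is at least $H(A_1+A_2)-H(\bar A_2)\ge h-\iota$. Hence
$$h\le2\{f(j+1)-f(j)\}+4\iota.\tag{S.9}$$

*Step 3: finding a subgroup.* By (S.8),
$$H(A_1+A_2\mid\bar A_1,\bar A_2)\le H(A_1+A_2)-H(\bar A_1+\bar A_2)\le h+\kappa+\iota.\tag{S.10}$$
Given $(\bar A_1,\bar A_2)$, each of $A_1,A_2$ has entropy in $[h-\iota,h]$, and the pair has entropy at least $2h-\iota$. After translation, both take values in $\Lambda_i/2\Lambda_i\cong\mathbb F_2^d$.

Let $Y=(\bar A_1,\bar A_2,A_1+A_2)$. By (R2), the mean Ruzsa distance between the laws of $A_1$ and $A_2$ given $Y$ is at most $2\kappa+7\iota\le3\kappa$. By (R1), there is a subgroup $K_i$ of $\Lambda_i/2\Lambda_i$, determined by $(\mathcal F_i,Y)$, with
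$$H(A_1\bmod K_i\mid Y)\le66\kappa,\qquad\mathbb E\log|K_i|\le h+66\kappa.\tag{S.11}$$

*Step 4: the subgroup works for the other vectors.* By (S.10), $H(A_1\mid Y)\ge h-\kappa-2\iota$, and so $H(A_1\mid Y,A_3)\ge h-\kappa-3\iota$. Applying (S.10) to the pair $(A_1,A_3)$, we get
$$I(A_3;A_1+A_3\mid Y,\bar A_3)=H(A_1+A_3\mid Y,\bar A_3)-H(A_1\mid Y,A_3)\le3\kappa.$$
Given $Y$, the variables $A_1+A_3$ and $A_1\bmod K_i$ determine $A_3\bmod K_i$. Thus $H(A_3\bmod K_i\mid Y,\bar A_3)\le69\kappa$.

Let $\Lambda_{i+1}$ be the preimage of $K_i$ in $\Lambda_i$. Form $\mathcal F_{i+1}$ by adding the vectors in $y_1$ and $y_2$ to $\mathcal F_i$. Then
$$H(y_3\bmod\Lambda_{i+1}\mid\mathcal F_{i+1})\le(70i+69)\kappa.$$
A shorter sum has entropy at most $\iota$ larger. This proves (S.7) for $i+1$.

*Step 5: from the lattice to a subspace.* Apply Lemma D.1 to $\Lambda_k$, and let $\mathcal F=\mathcal F_k$. Together with (S.7) for $j=0$, it gives
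$$H(\rho_N\bmod W\mid\mathcal F)\le70k\kappa+Cd/\ell^2\le Cd/b^3.$$
Since $\Lambda_k\supseteq2^k\mathbb Z^d$, its projection on $W^\perp$ contains $d-d_W$ independent vectors of length at most $2^k$. Therefore,
$$2^{kd}\prod_i|K_i|^{-1}=\det\Lambda_k\le\ell^{2d}\,2^{k(d-d_W)},$$
which gives $d_Wk\log2\le\sum_i\log|K_i|+2d\log\ell$. By (S.8), (S.9), (S.11) and $\sum_iD_i\le f(kT)$,
$$\sum_i\mathbb E\log|K_i|\le\frac{2f(kT)}{T(1-1/b)}+Ck\kappa.$$
Since $\log M=kT\log2$ and $f(kT)\le Cd\log M$, the bound on $\mathbb Ed_W$ follows. □

## D.3 The Leading Digits of One Column

For $F\subseteq\{1,\ldots,d\}$, let $x_F$ be $x$ with the coordinates outside $F$ set to zero, and let $\mathbb R^F$ be the corresponding coordinate subspace.

**Lemma D.3.** *Let $N,t,s$ be as in Lemma A.1. Let $\mathbf X'$ be any random $N\times d$ matrix over $\{0,\ldots,q\}$ with rows $X_i'$. Let $Z$ be any finitely valued variable, and let $F$ be a set of coordinates determined by $Z$. Independently of $(\mathbf X',Z)$, let $\mathcal T$ contain each row index independently with probability $t/N$, and let the $\xi_i$ be i.i.d. fair bits. For a fixed $j$, put*
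$$x=\sum_{i\in\mathcal T}(\xi_i-X'_{ij})X'_i.$$
*Then there is a random subspace $V\subseteq\mathbb R^F$ such that*
$$H(V,\mathbf X'_V\mid Z)\le\frac{CNd}{b^3},\qquad H([x_F]_s\mid Z)\ge\delta\,\mathbb E(|F|-d_V)-\frac{C\delta d}b.$$

*Proof.* Let $\pi$ be a uniform permutation and let the $\omega_i$ be fair signs. Apply Lemma D.2 to $\rho_i=\omega_i(X'_{\pi(i)})_F$. Replacing $W$ by $W\cap\mathbb R^F$ preserves both of its conclusions. Let $V$ be the orthogonal complement of $W$ in $\mathbb R^F$. To describe $(V,\mathbf X_V')$ given $Z$, it suffices to describe $(\pi,\omega)$, the first $n_1$ vectors, and the other vectors modulo $W$. This gives the first inequality.

Realize $\mathcal T$ as the $\nu$ indices that follow position $n_0$ in the cyclic order given by $\pi$, where $\nu\sim\mathrm{Binomial}(N,t/N)$. We have $\nu\ge t/2$ except with probability $e^{-t/8}$, and we condition on such a value of $\nu$.

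Split the initial positions of $\mathcal T$ into $m=\lfloor t/(2M)\rfloor\ge d^{\eta/2}$ groups of size $M$. For a position $i$ in group $g$, write $\xi_{\pi(i)}=(1+\epsilon_g\omega_i)/2$, with new fair signs $\epsilon_g$. Then
$$x_F=x^0+\frac12\sum_{g\le m}\epsilon_gy_g,$$
where $y_g$ is the sum of the $\rho_i$ in group $g$, and $\epsilon$ is independent of $(\mathcal F_0,x^0,y_1,\ldots,y_m)$. By Lemma D.2(a) and $H(x^0)\le Cd\ell$,
$$H(y_1,\ldots,y_m\mid\mathcal F_0,x^0)\ge m\{H(w_M\mid\mathcal F_0)-\iota\}-Cd\ell.\tag{S.12}$$

Let $z_l\in\mathbb Z^m$ collect the $l$-th coordinates of the $y_g$, and let $\mathcal G_l=(\mathcal F_0,x^0,z_1,\ldots,z_{l-1})$. In $\{-qM,\ldots,qM\}^m$, a Hamming ball of radius $m/\log M$ has at most $e^{Cm}$ points. Call a point *light* if its ball has probability at most $e^{-\delta}$ under the law of $z_l$ given $\mathcal G_l$. At most $e^{\delta+Cm}$ points are not light.

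Apply Gibbs' inequality with the equal mixture of the uniform law on those points and the law proportional to $\exp(-\|z\|^2/M)$. Since $\mathbb E\|z_l\|^2\le q^2mM$, we get
$$H(z_l\mid\mathcal G_l)\le\mathbb P(z_l\text{ is light})\,\frac m2\log M+Cm.$$
Summing over $l$, and using (S.12) and Lemma D.2(b),
$$\sum_l\mathbb P(z_l\text{ is light})\ge\mathbb Ed_W-Cd/b.\tag{S.13}$$

We finish with the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Let $z'$ be a copy of $z_l$, conditionally independent of $(z_l,\epsilon)$ given $\mathcal G_l$. If $z'$ lies outside the ball around $z_l$, then (R4) gives
$$\mathbb P_\epsilon\big(|\epsilon^\top(z_l-z')|\le2s\big)\le Cs\sqrt{(\log M)/m}\le CMe^{-\delta}.$$
So when $z_l$ is light, $z'$ and $z_l$ give the same rounded $l$-th coordinate with conditional probability at most $CMe^{-\delta}$. By Jensen's inequality,
$$H([(x_F)_l]_s\mid\mathcal G_l,\epsilon)\ge\{\delta-\log(CM)\}\,\mathbb P(z_l\text{ is light}).$$
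The pair $(\mathcal G_l,\epsilon)$ determines the earlier coordinates of $x_F$. The chain rule, (S.13) and $d_W=|F|-d_V$ complete the proof. □

## D.4 Proof of Lemma A.1

Since $t/N\le\alpha$, Assumption 3.1 lets us generate $\mathbf X$ from a matrix $\mathbf X'$ with i.i.d. rows, by replacing each entry independently with probability $t/N$ by a fair bit. Put $\mathbf E=\mathbf X-\mathbf X'$, $\mathbf A=\mathbf X'^\top\mathbf E$, $\mathbf G'=\mathbf X'^\top\mathbf X'$ and $Z_0=[\mathbf G']_s$. Then
$$\mathbf G=\mathbf G'+\mathbf A+\mathbf A^\top+\mathbf E^\top\mathbf E,\qquad H(\mathbf E)\le Ctd\ell\le d^2.$$
Each entry of $\mathbf A$ or $\mathbf G-\mathbf G'$ is a sum of $N$ independent bounded terms, each nonzero with probability at most $2t/N$. Its variance is hence at most $Ct$. It follows that
$$H([\mathbf G]_{s'}\mid Z_0)\le Cd^2,\qquad H(Z_0\mid[\mathbf G]_{s'})+H([\mathbf A]_s)\le C\delta d^2.\tag{S.14}$$

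We first choose a nearly maximal disclosed subspace. Let $v(\zeta)$ be the supremum of $\mathbb Ed_V$ over the random subspaces jointly distributed with $\mathbf X'$ that satisfy $H(V,\mathbf X'_V\mid Z_0)\le\zeta$. Put $\zeta_0=C_1Nd/b^3$ for a large constant $C_1$. Since $0\le v\le d$, some $i<b$ has
$$v((i+1)\zeta_0)\le v(i\zeta_0)+d/b.$$
Choose $V$ that attains $v(i\zeta_0)$ to within one, with $(V,\mathbf X')$ independent of the replacement positions and bits. By (S.14),
$$H(V,\mathbf X_V\mid[\mathbf G]_{s'})\le b\zeta_0+C\delta d^2+H(\mathbf E),$$
which is the first claim.

Choose a set $F$ of $d-d_V$ coordinates, as a function of $V$, with $V\cap\mathbb R^F=\{0\}$. Order the coordinates so that those in $F$ come first. Let $F_j$ be the set of elements of $F$ that precede $j$. Let $Z_j$ consist of $Z_0$, $V$ and the columns of $[\mathbf A]_s$ that precede $j$.

The replacement positions and bits in column $j$ are independent of $(\mathbf X',Z_j)$. So Lemma D.3 applies to the $j$-th column $\mathbf A_j$, and gives $V_j\subseteq\mathbb R^{F_j}$ with
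$$H([(\mathbf A_j)_{F_j}]_s\mid Z_j)\ge\delta\,\mathbb E(|F_j|-d_{V_j})-C\delta d/b.$$
The sum $V+V_j$ is direct, and
$$H(V+V_j,\mathbf X'_{V+V_j}\mid Z_0)\le i\zeta_0+H([\mathbf A]_s)+CNd/b^3\le(i+1)\zeta_0.$$
By the choice of $i$, we conclude that $\mathbb Ed_{V_j}\le d/b+1$.

Let $\mathbf B=[\mathbf A]_s+[\mathbf A]_s^\top$. The entries of $\mathbf B$ with both indices preceding $j$ are determined by $Z_j$. Given $Z_j$, the entries in $F_j\times\{j\}$ are equivalent to $[(\mathbf A_j)_{F_j}]_s$. Moreover, $\sum_j|F_j|\ge(d^2-d_V^2)/2-d$. By the chain rule,
$$H(\mathbf B\mid Z_0,V)\ge\frac\delta2\mathbb E(d^2-d_V^2)-\frac{C\delta d^2}b.$$
Finally, $([\mathbf G]_s,Z_0,\mathbf E)$ determines $\mathbf B$ up to $O(1)$ in each entry. Using (S.14) once more,
$$H([\mathbf G]_s)-H([\mathbf G]_{s'})\ge H([\mathbf G]_s\mid Z_0)-Cd^2\ge H(\mathbf B\mid Z_0,V)-Cd^2,$$
and the second claim follows. □

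## D.5 Proof of Lemma A.2

For a subspace $V$, let $V^\sharp$ be the orthogonal complement of the span of $V^\perp\cap\{-q,\ldots,q\}^d$. Then $V^\sharp\supseteq V$, and two records have the same projection on $V^\sharp$ exactly when they do on $V$. There are at most $e^{Cd^2}$ subspaces of the form $V^\sharp$, which we call *closed*.

For $\mathbf X$ with $N$ i.i.d. rows, define
$$\Psi(N,\lambda)=\inf\{H(\mathbf X_V\mid V)-\lambda\mathbb Ed_V^2\},$$
where the infimum is over random closed subspaces jointly distributed with $\mathbf X$. Since $I(\mathbf R;V,\mathbf R_V)\ge H(\mathbf R_{V^\sharp}\mid V^\sharp)$, it suffices to bound $\Psi(U,\lambda)$ from below. The plan is to compare a minimizer with one that has not seen a block of rows.

Put $\Delta=U/b^2$. For $0\le i\le b$, let $N_i=U-i\Delta$ and $\lambda_i=\lambda(1+i/b^2)$, and let $V_i$ attain $\Psi(N_i,\lambda_i)$ to within one. Some $i<b$ has $\mathbb Ed_{V_{i+1}}-\mathbb Ed_{V_i}\le d/b$.

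Let $V=V_i$, with data $\mathbf X$, and split $\mathbf X$ into blocks of $\Delta$ rows. The blocks are independent and $H(V)\le Cd^2$. So some block $\mathbf S$ satisfies
$$H(\mathbf S_V\mid V)\le\frac\Delta{N_i}\{H(\mathbf X_V\mid V)+Cd^2\}.\tag{S.15}$$
Let $\mathbf Y$ be the other $N_{i+1}$ rows. Generate $V'=V_{i+1}$ from $\mathbf Y$ using fresh randomness, so that $V'$ is independent of $\mathbf S$. Put $Z=(V,V')$, and note that $I(\mathbf S;\mathbf Y\mid Z)\le H(Z)\le Cd^2$.

We first show that $V$ and $V'$ nearly coincide. Applying (S.1) to $\mathbf Y$ gives
$$H(\mathbf X_V\mid Z)+H(\mathbf Y_{V'}\mid Z)\ge H(\mathbf X_{V\cap V'}\mid Z)+H(\mathbf Y_{V+V'}\mid Z)-Cd^2.$$
Compare $V$ with $(V\cap V')^\sharp$, and $V'$ with $(V+V')^\sharp$, in the definition of $\Psi$. Adding the two comparisons,
$$\lambda_{i+1}\mathbb E(d_{V+V'}^2-d_{V'}^2)-\lambda_i\mathbb E(d_V^2-d_{V\cap V'}^2)\le Cd^2.$$
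By (S.2), $\mathbb E(d_V-d_{V\cap V'})^2\le Cb^2d^2/\lambda$. Since $\lambda\ge b^4$, and by the choice of $i$,
$$\mathbb E(d_V-d_{V\cap V'})+\mathbb E(d_{V'}-d_{V\cap V'})\le Cd/b.\tag{S.16}$$

A few extra directions may still carry much entropy, so we regularize $V'$. Let $\theta=e^{-\sqrt b}$. Apply Lemma D.1 to $\mathbb Z^d$ with the squared norm $\|u\|^2+\theta^{-2}\|\mathbf P_{V'}u\|^2$. Let $W$ be the resulting subspace, and let $\bar V$ be its orthogonal complement in the usual norm. Then $\bar V$ is a function of $V'$.

An integer lattice has determinant at least one in the usual norm. In the new norm, therefore,
$$\ell^{2d}\ge\det(\mathbb Z^d\cap W)\ge\theta^{-\dim(W\cap V')}\ge\theta^{-(d_{V'}-d_{\bar V})}.$$
Hence $d_{\bar V}\ge d_{V'}-o(d)$. With (S.16), this gives $\mathbb Ed_{\bar V}^2\ge\mathbb Ed_V^2-o(d^2)$.

Given $Z$ and the projection of a row on $V$, we can specify its projection on $V'$ to within $\theta\sqrt d$ by a point of a net of size $(C/\theta)^{d_{V'}-d_{V\cap V'}}$. The remaining candidates for the row have diameter $O(\sqrt d)$ in the new norm. By Lemma D.1 and (S.16),
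$$H(\mathbf S_{\bar V}\mid\mathbf S_V,Z)\le C\Delta d/\sqrt b.$$
On the other hand, $V'$ is independent of $\mathbf S$, so
$$H(\mathbf S_{\bar V}\mid Z)\ge H(\mathbf S_{\bar V}\mid V')-H(V)\ge\Delta\,\mathbb E\phi(\bar V)-Cd^2.$$
Since $d=o(\Delta)$, these two bounds and (S.15) give $H(\mathbf X_V\mid V)\ge N_i\mathbb E\phi(\bar V)-o(Ud)$. Consequently,
$$\Psi(U,\lambda)\ge\Psi(N_i,\lambda_i)\ge\mathbb E\{N_i\phi(\bar V)-\lambda_id_{\bar V}^2\}-o(Ud).$$
Since $N_i/U\to1$ and $\lambda_i/\lambda\to1$, the claim follows. □
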